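# The Price of Hiding Link Weights in Matroid Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private matroid bandit algorithms for learning spanning trees protect the measurements of one round. In a network, the sensitive quantity is often the mean weight of a link, which affects every round. We require the entire infinite run to be $(\epsilon,\delta)$-indistinguishable when one link's gap, its distance from changing the optimal tree, is rescaled by a factor of up to $e^\rho$. We treat every matroid on $N$ links with independent rewards in $[0,1]$, for $\epsilon\le1$ and $0<\delta\le\epsilon/(2N)$. The cost is governed by one parameter, $\kappa\approx(\rho/\epsilon)\ln(\epsilon/\delta)$.

With a trusted agent, the optimal worst-case multiplier of the asymptotic logarithmic regret, over instances with a unique optimum, is $e^{\Theta(\kappa)}$ with universal constants. It tends to exactly $e^{2\kappa}$ when $\kappa$ is fixed and $\ln N=o(\ln(\epsilon/\delta))$. With an untrusted agent, logarithmic regret of the non-private order is attainable for $\kappa\le1/2000$, whereas for $\kappa>2\ln2$ no protocol guarantees even sublinear regret.

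## KEYWORDS

Matroid bandits, minimum spanning tree, differential privacy, link-level privacy, regret lower bounds

## 1 INTRODUCTION

Spanning trees carry routing, aggregation and broadcast traffic in many networks. When link qualities are random and unknown, a good tree must be learned by deploying trees and measuring their links. This is the main example of matroid bandit optimization (MBO) [13]. Tao et al. [21] argue that the process needs privacy, because latencies reflect distances and hence locations. Their algorithms, DP-OMM and LDP-OMM, give differential privacy (DP) to the measurements of any single round.

A distance, however, affects all rounds. We show in Section 5 that the trees deployed by these algorithms reveal the exact gap of every suboptimal link, for every privacy budget. Some disclosure is unavoidable, since any learner with sublinear regret reveals the best tree. The best tree only confines each weight to a range, which leads to our question: *How much regret does it cost to learn the best tree while keeping the weight of each link uncertain forever?*

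**Our Contribution.** We introduce link-level privacy (Definition 2) and determine its cost in the central and local models (CDP/LDP). We assume independent links, $\epsilon\le1$ and $0<\delta\le\epsilon/(2N)$.

1. In the central model, privacy multiplies the coefficient of $\ln T$ in the regret by $e^{\Theta(\kappa)}$, in the worst case over instances with a unique optimum. This holds for every matroid. For fixed $\kappa$ and $\ln N=o(\ln(\epsilon/\delta))$, the factor tends to $e^{2\kappa}$. Under pure DP it is infinite (Theorem 1).
2. In the local model with $\kappa\le1/2000$, an anytime protocol attains the gap-dependent and gap-free bounds of non-private optimism, up to constants and with $\ln T$ replaced by $\ln T+O(\epsilon^{-1}\ln^2(1/\delta))$ (Theorem 2).
3. In the local model with $\kappa>2\ln2$, no private protocol has sublinear regret on all instances with a unique optimum (Theorem 3).

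The main obstacle is that one weight can change the gaps of $\Omega(N)$ links. Perturbing all exploration rates separately would therefore put a power of $N$ in the exponent. We avoid this with a noisy greedy matching in the exchange graph of the matroid.

**Related Work on Private Bandits and Trees.** Round-level privacy has been studied for matroid bandits [5, 21] and combinatorial semi-bandits [6], and its exact cost is known for Bernoulli arms [1]. Those guarantees become vacuous when every round changes. Edge-weight privacy for spanning trees [10, 18, 19] protects the weights, but concerns a single release from known weights.

The closest work is that of Guo et al. [9]. They recover gaps consistently from the actions of UCB and successive elimination, and note that explore-then-commit hides the gaps at regret $T^{2/3}$. Our results show that consistent recovery can be prevented at logarithmic regret. Basu et al. [3] discuss treating the environment as the private input, and protecting only designated pairs of distributions follows the Pufferfish framework [11]. We know of no earlier tight regret bounds for hiding the means in the logarithmic regime.

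## 2 PRELIMINARIES

**Matroid Optimization.** Let $\mathcal M$ be a matroid of rank $K$ on a set $E$ of $N\ge2$ *links*. Links that lie in all bases or in none involve no decision, so we assume there are none. Write $v(S)=\sum_{a\in S}v_a$. For $v\in\mathbb R^E$, the **threshold** and **gap** of a link are

$$\theta_a(v)=\max_{\text{circuits }C\ni a}\ \min_{c\in C\setminus\{a\}}v_c,\qquad \Delta_a(v)=|v_a-\theta_a(v)|.$$

The threshold does not depend on $v_a$. It is monotone and 1-Lipschitz in $\ell_\infty$. The gap is the tolerance used in sensitivity analysis of spanning trees [22].

An **exchange** of a basis $B$ is a pair $ac$ with $a\notin B$ and $c\in B$ such that $B-c+a$ is a basis. Its **length** is $d_{ac}=v_c-v_a$. The exchanges form a bipartite graph without isolated vertices. We use three standard facts [4, 17].

- (M1) $B$ is optimal for $v$ iff all lengths are nonnegative, and uniquely optimal iff all are positive.
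- (M2) If $B$ is optimal, then $\theta_a=\min_c v_c$ for $a\notin B$ and $\theta_c=\max_a v_a$ for $c\in B$, over exchanges $ac$. Thus the gap of a link is the least length of an exchange containing it.
- (M3) If $B$ is optimal, then $v(B)-v(A)\ge\sum_{a\in A\setminus B}\Delta_a(v)$ for every basis $A$.

**Matroid Bandit Optimization.** In round $t$ the agent plays a basis $A(t)$. Each $a\in A(t)$ yields a reward in $[0,1]$ from a fixed distribution with mean $\mu_a$, independently across links and rounds. Our algorithms replace a reward $x$ by a Bernoulli$(x)$ bit, so we take rewards to be Bernoulli. All algorithms are anytime.

Fix an optimal basis $A^\star$ and write $\Delta_a=\Delta_a(\mu)$. The regret and the instance complexity are

$$\mathcal R_T=\mathbb E\sum_{t\le T}\big(\mu(A^\star)-\mu(A(t))\big),\qquad H(\mu)=\sum_{a\notin A^\star}\frac1{2\Delta_a}\ \ge\ \frac12 .$$

Without privacy, the optimal coefficient of $\ln T$ is $\sum_{a\notin A^\star}\Delta_a/\mathrm{kl}(\mu_a,\theta_a)$ [20]. This is at most $H(\mu)$, and the ratio tends to one as the means approach $1/2$.

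**Link-Level Privacy.** In the **central model**, the agent sees the rewards, and the transcript is the infinite sequence of played bases. In the **local model**, each link sees only its own rewards and coins. Links post finitely many messages per round on a public board, and the agent sees only the board. The transcript then includes all messages.

**Definition 1 (Neighbors).** Vectors $v,v'$ are *$\rho$-neighbors* if they agree outside one link $x$, and $v'_x-\theta_x=e^u(v_x-\theta_x)$ for some $|u|\le\rho$.

Put $\lambda=e^\rho-1$. Then $|v_x-v'_x|\le\lambda\min\{\Delta_x(v),\Delta_x(v')\}$. If $B$ is uniquely optimal for $v$, it is also uniquely optimal for $v'$. Only exchanges containing $x$ change length, each by a factor within $e^{\pm\rho}$, since such a length is $\Delta_x$ plus a nonnegative constant.

**Definition 2 (Link-Level Privacy).** An algorithm is *$(\epsilon,\delta,\rho)$-link-private* if $\mathbb P_\mu(S)\le e^\epsilon\,\mathbb P_{\mu'}(S)+\delta$ for all $\rho$-neighbors $\mu,\mu'$ and all measurable sets $S$ of transcripts.

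**Definition 3 (Price).** The price $\Lambda=\Lambda(\mathcal M,\epsilon,\delta,\rho)$ is the infimum of all $L$ for which some link-private central algorithm satisfies $\limsup_T\mathcal R_T/\ln T\le L\,H(\mu)$ on every instance with a unique optimal basis.

Unless stated otherwise, $\rho>0$, $0<\epsilon\le1$ and $0<\delta\le\epsilon/(2N)$. Define

$$m=\frac1\epsilon\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big),\qquad \kappa=\rho m,\qquad \bar m=m+\frac{\ln N}\epsilon,\qquad\bar\kappa=\rho\bar m .$$

Then $1<m\le\bar m\le2m$ and $\epsilon m=\ln(\epsilon/\delta)+O(1)$. Iterating Definition 2 along a chain of $k\le m$ neighbor steps gives

$$\mathbb P_\mu(S)\le e^{k\epsilon}\mathbb P_{\mu'}(S)+\delta_k,\qquad \delta_k=\frac{e^{k\epsilon}-1}{2(e^{m\epsilon}-1)}\le\frac12e^{-(m-k)\epsilon}.\tag{1}$$

We say that a release has **cost** $s$ if it is $(s\epsilon,s\delta)$-DP for the pair of inputs under consideration. Costs add under adaptive composition [7]. Each step needs to be checked only for earlier outputs that are possible under one of the two inputs.

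Every symbol $Z$ below denotes a fresh truncated Laplace variable [8], with density proportional to $e^{-\epsilon\bar m|z|}$ on $[-1,1]$.

**Lemma 1.** *Let $0\le s\le1$. The mass of $Z$ within $s/\bar m$ of a given endpoint is at most $s\delta/N$. Releasing $y+Z$ costs $s$ if $y$ changes by at most $s/\bar m$.*

*Proof.* The mass is $(e^{s\epsilon}-1)/(2(Ne^{\epsilon m}-1))\le(\delta/N)(e^{s\epsilon}-1)/(e^\epsilon-1)\le s\delta/N$. On their common support, the two shifted densities have ratio at most $e^{s\epsilon}$. ∎

## 3 LINK-PRIVATE MBO IN CDP

A learner with logarithmic regret must play a suboptimal link at a rate of about $\Delta_a^{-2}\ln T$ or more, and the rate it uses is visible. We therefore choose private underestimates of the gaps once and never revise them. Later samples serve only to check the choice.

Let $B$ be a public basis that is uniquely optimal for a private vector $v$. A **plan** assigns to each $a\notin B$ an exchange $a\pi(a)$ and a number $0<g_a\le\Delta_a(v)$. Its **distortion** is $Q=\max_{a\notin B}d_{a\pi(a)}/g_a$. A **planner** is a randomized map from $v$ to a plan. In Lemmas 2 and 3, gaps refer to $v$.

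**Lemma 2.** *For each $s\in(0,1]$, some planner has cost $s$ for $\rho$-neighbors and always satisfies $Q\le e^{81\bar\kappa/s}$.*

*Proof.* Put $\sigma=9\bar\kappa/s$ and $\omega=3\bar m\lambda/s$. Bernoulli's inequality gives $1+2\omega\le e^\sigma$. The planner makes three releases.

1. Draw one noise variable per link and one per exchange, and set
$$\ell_{ac}=d_{ac}\exp\big(\sigma(3+Z_a+Z_c+Z_{ac})\big)\in[d_{ac},\,e^{6\sigma}d_{ac}].$$
Scan the exchanges in increasing order of $\ell$, keeping each one whose two links are still unmatched. Release this matching and its $\ell$-values. For a matched link $c$, let $\ell(c)$ be the value of its exchange.
2. For each matched $c\in B$, release $u_c=v_c+\omega\,\ell(c)(1+Z)$.
3. For each $a\notin B$, let $\pi(a)$ minimize $u_c$ over exchanges $ac$ whose link $c$ is matched. Put $D_a=u_{\pi(a)}-v_a$ and release $g_a=D_ae^{-\sigma(8+Z)}$.

*Distortion.* Let $ac^*$ be a shortest exchange at $a$. One of its two links is matched with value at most $\ell_{ac^*}$. If that link is $c^*$, take $c=c^*$. Otherwise let $c$ be the mate of $a$. In both cases $c$ is matched and $\max\{d_{ac},\ell(c)\}\le\ell_{ac^*}$. Hence $\pi(a)$ exists, and

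$$d_{a\pi(a)}\le D_a\le(1+2\omega)\ell_{ac^*}\le e^{7\sigma}\Delta_a .$$

It follows that $g_a\le\Delta_a$ and $Q\le e^{9\sigma}$.

*Privacy of the first release.* Let $v'$ be a neighbor at $x$. We adapt the shifting proof for noisy maximum [7]. The greedy matching is characterized by the property that every exchange outside it meets an earlier exchange inside it. So it is unchanged when values outside it increase.

Given a noise vector for $v$, form one for $v'$ by adding $\rho/\sigma$ to $Z_x$. Every value at $x$ is now multiplied by a factor in $[1,e^{2\rho}]$. If $x$ was matched, subtract at most $2\rho/\sigma$ from the noise of its matched exchange to restore that value. The release is then the same as under $v$.

This map is a translation on each set of noise vectors that produce a given matching. The images of these sets are disjoint, because they produce different matchings under $v'$. The total shift is at most $3\rho/\sigma=s/(3\bar m)$. So the density changes by a factor of at most $e^{s\epsilon/3}$, unless the image leaves the support. That requires one of at most $N$ fixed noise variables to be within $s/(3\bar m)$ of a given endpoint, which has probability at most $s\delta/3$ by Lemma 1. The cost is $s/3$.

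*Privacy of the other releases.* In step 2 only $u_x$ can be affected, and $|v_x-v'_x|\le\lambda\ell(x)$. The noise is shifted by at most $\lambda/\omega$, at cost $s/3$. In step 3 only $D_x$ can be affected. Since $u_{\pi(x)}\ge\theta_x$, it equals $\Delta_x$ plus a nonnegative constant. Its logarithm changes by at most $\rho$, at cost at most $s/3$. ∎

To reach the sharp exponent, we spend a small part of the budget on estimating all gaps. The rest goes to one correction shared by all links.

**Lemma 3.** *Fix $\kappa$ and $\alpha\in(0,1/8)$, and suppose $\ln N=o(\epsilon m)$. Some planner has cost $1-\alpha$ for $\rho$-neighbors, bounded distortion, and $\sup_v\mathbb E\,Q^2\le e^{2\kappa/(1-4\alpha)}+o(1)$.*

*Proof.* Put $R=e^{81\bar\kappa/\alpha}$. This is bounded because $\bar\kappa\to\kappa$. Run Lemma 2 at cost $\alpha$ to get a plan $(\pi^0,g^0)$. That lemma uses only the bipartite graph of exchanges, so we can run it again on $-v$ with the two sides interchanged. We now have public numbers $h_a=Rg_a^0\in[\Delta_a,R\Delta_a]$ for all $a\in E$.

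Release $q_a=v_a+(\bar m\lambda/\alpha)h_aZ_a$ for all $a$, at cost $\alpha$. For $a\notin B$, let $\pi(a)$ minimize $q_c$ over exchanges $ac$, and put $D_a=\max\{q_{\pi(a)}-q_a,\ g^0_a\}$. Given these public values,

$$V=\max_{a\notin B}\max\Big\{\ln\frac{D_a}{\Delta_a},\ \ln\frac{d_{a\pi(a)}}{D_a}\Big\}$$

changes by at most $\rho$ between neighbors. Release $\tilde V=V+\bar\kappa(1+Z_0)/(1-4\alpha)$, at cost $1-4\alpha$. The total cost is $1-\alpha$.

Since $\tilde V\ge V$, the map $\pi$ and the numbers $g_a=e^{-\tilde V}D_a$ form a plan with distortion at most $e^{V+\tilde V}$. Output it if $e^{2\tilde V}\le R$, and output $(\pi^0,g^0)$ otherwise. Thus $Q\le R$ always.

Let $\zeta$ be the largest absolute value among these last $N+1$ noise variables. For each $z>0$, we have $\mathbb P(\zeta>z)\le(N+1)e^{-\epsilon\bar mz}\to0$. Since $\bar m\lambda/\alpha\le R$, every exchange satisfies $|q_c-q_a-d_{ac}|\le2R^2\zeta\,d_{ac}$. Therefore

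$$(1-2R^2\zeta)\,d_{a\pi(a)}\le D_a\le(1+2R^2\zeta)\,\Delta_a .$$

So $V\to0$ and $\tilde V\to\kappa/(1-4\alpha)$ in probability, uniformly in $v$. The new plan is output with probability tending to one, and boundedness of $Q$ finishes the proof. ∎

Algorithm 1 turns a planner into a learner. Exploring a link through its cheapest exchange follows [20], and the pattern of estimation, checking and recovery follows [15].

The algorithm takes $\alpha\in(0,1/2]$, $\xi\in(0,1/6]$ and a planner with $Q\le R$. Put

$$\rho'=(1+\alpha)\rho,\qquad\tau=2\bar m\rho'/\alpha,\qquad\gamma_j=e^{-(3\tau+2)j},\qquad\Gamma(v)=\min_a\Delta_a(v).$$

Choose $0<\eta\le\xi/(2R)$ so that $\chi=4\eta e^\rho$ satisfies $\chi\le1/2$ and $(1+\chi)/(1-\chi)\le e^{\alpha\rho}$. The number $\beta\in(0,\alpha\delta/20]$ is chosen in the proof, independently of the instance.

> **Algorithm 1: Survey, Plan and Audit**
>
> 1. **Survey.** For $j=1,2,\dots$, play a fixed schedule that collects $\lceil\ln(2^{j+1}N/(\beta\gamma_j^2))/(2\eta^2\gamma_j^2)\rceil$ fresh samples of each link. Let $v^j$ be their means. Stop at the first index $J$ with $\Gamma(v^J)>\gamma_Je^{\tau(1+Z_J)}$.
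> 2. **Plan.** Let $v=v^J$, let $B$ be its optimal basis, and compute a plan $(\pi,g)$. Put $z=\xi\gamma_J/R$, and set $g_c=z$ for $c\in B$. Let $n_0$ be the least integer with $\sum_{n\ge n_0}2Ne^{-nz^2/2}\le\beta$.
> 3. **Audit.** For epochs $k=1,2,\dots$:
>    - Bring the number of audit samples of each link $a$ up to $n_0+\lceil k/(2(1-3\xi)^2g_a^2)\rceil$. To sample $a$, play $B-\pi(a)+a$ if $a\notin B$, and play $B$ otherwise.
>    - If the audit mean of some link $a$ differs from $v_a$ by more than $z$, raise an *alarm* and run Algorithm 2 from scratch forever.
>    - Otherwise play $B$ for $\lceil e^k/k^2\rceil$ rounds.

We use only the regret bound of Algorithm 2 here, which holds for every $\kappa$.

**Lemma 4.** *Suppose that for each basis there is a planner of cost $1-\alpha$ for $\rho'$-neighbors with $Q\le R$ and $\sup_v\mathbb E\,Q^2\le L$. Then $\Lambda\le L$.*

*Proof.* Call $v^j$ *accurate* if $\|v^j-\mu\|_\infty\le\eta\gamma_j$. By Hoeffding's inequality, this fails with probability at most $\beta2^{-j}\gamma_j^2$. If $v^J$ is accurate, it is within $z/2$ of $\mu$, so an alarm has conditional probability at most $\beta$. The total probability of an alarm is at most $2\beta$.

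*Privacy.* Suppress alarms for now. The transcript is then a function of $(J,B,\pi,g)$. For neighbors $\mu,\mu'$ at $x$, couple the survey samples so that they agree outside $x$. Fix samples for which all estimates in both runs are accurate. This excludes probability at most $2\beta$.

We may assume $\Gamma(\mu)\le\Gamma(\mu')\le e^\rho\Gamma(\mu)$. If these vanish, neither survey stops and the transcripts coincide. Otherwise let $j_0$ be the first index with $\gamma_{j_0}\le2\Gamma(\mu')$. For $j<j_0$, both estimated minimum gaps are below $\gamma_j$, so neither survey stops.

For $j\ge j_0$, every exchange length of $A^\star$ is estimated with relative error at most $\chi$. The two estimates are therefore $\rho'$-neighbors with unique optimum $A^\star$. At index $j_0+1$, both estimated minimum gaps are at least

$$\Gamma(\mu)/2\ \ge\ e^{-\rho}\gamma_{j_0}/4\ >\ e^{2\tau}\gamma_{j_0+1},$$

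so both surveys stop by then. Only test $j_0$ is random. It costs $\bar m\rho'/\tau=\alpha/2$, and the plan costs $1-\alpha$. Restoring the excluded samples and the alarms adds at most $2\beta+2\beta(1+e^\epsilon)\le\alpha\delta/2$ to the additive term. Hence the algorithm is link-private.

*Regret.* Let the optimum be unique. We bound four contributions.

(i) The survey and the first $n_0$ audit samples take $O(J/\gamma_J^2)$ rounds, with constants depending on the parameters. For large $j$, the event $J>j$ requires $v^j$ to be inaccurate. Thus $\mathbb E[J/\gamma_J^2]<\infty$.

(ii) If $B$ is not optimal, some exchange $ac$ has $\mu_a>\mu_c$, while $v_c-v_a\ge g_a\ge z/\xi$. Then either $\mu_c\le v_c-2z$ or $\mu_a\ge v_a+g_a-2z$. Passing a check requires a one-sided deviation of at least $g_c$ at $c$ in the first case, and at least $(1-3\xi)g_a$ at $a$ in the second. So epoch $k$ passes with probability at most $e^{-k}$. The expected time spent exploiting a wrong basis is at most $\sum_ke^{-k}\lceil e^k/k^2\rceil<\infty$.

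(iii) At most $(1+o(1))\ln T$ epochs begin by round $T$. If $v^J$ is accurate, then $B=A^\star$ and $\Delta_a(\mu)\le\mu_{\pi(a)}-\mu_a\le(1+\xi)Qg_a$. Hence

$$\frac{\mu_{\pi(a)}-\mu_a}{2g_a^2}\le\frac{(1+\xi)^2Q^2}{2\Delta_a(\mu)}.$$

In this case the remaining audit samples add at most $\big(\frac{1+\xi}{1-3\xi}\big)^2LH(\mu)$ to the coefficient of $\ln T$.

(iv) Audits after an inaccurate $v^J$ add at most

$$\sum_j\beta2^{-j}\gamma_j^2\cdot\frac{2KNR^2}{\xi^2\gamma_j^2}=\frac{2\beta KNR^2}{\xi^2}$$

to that coefficient. Runs after an alarm add $O(\beta H(\mu))$ by Theorem 2. Since $H(\mu)\ge1/2$, a small enough $\beta$ makes the sum of these two terms at most $\xi H(\mu)$ on every instance.

Letting $\xi\to0$ proves the lemma. ∎

**Theorem 1.** *The price of link-level privacy satisfies the following.*

1. ***General bound:*** *$e^{\kappa/2}\le\Lambda\le e^{C\kappa}$ for every matroid and every $\rho>0$, where $C$ is a universal constant.*
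2. ***Exact price:*** *$\Lambda\to e^{2\kappa}$ along any sequence of matroids and parameters with $\kappa$ fixed and $\ln N=o(\ln(\epsilon/\delta))$.*
3. ***Pure privacy:*** *$\Lambda=\infty$ if $\delta=0$.*

*Proof. Upper bounds.* For part 1, apply Lemma 2 with $\rho'$ in place of $\rho$ and $s=\alpha=1/2$, and then Lemma 4. For part 2, Lemmas 3 and 4 give $\limsup\Lambda\le\exp(2\kappa(1+\alpha)/(1-4\alpha))$. Let $\alpha\to0$.

*Lower bounds.* Consider a link-private algorithm with regret $O(\ln T)$ on every instance with a unique optimum. Let $\mu\in(0,1)^E$ have distinct coordinates, and put $\nu=\min_c4\mu_c(1-\mu_c)$. Fix $a\notin A^\star$, an integer $0\le k\le m$ and $\xi\in(0,1)$.

Let $\mu^k$ be $\mu$ with coordinate $a$ changed to $\theta_a-e^{-k\rho}\Delta_a$. It is $k$ neighbor steps from $\mu$. Let $T_a$ count the plays of $a$ in $T$ rounds, and set

$$n_k=(1-\xi)\frac{\nu e^{2k\rho}\ln T}{2\Delta_a^2},\qquad S_k=\{T_a\le n_k\}.$$

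We first show $\mathbb P_{\mu^k}(S_k)\to0$, by the argument of Lai and Robbins [14]. The identity $\mathrm{kl}(p,q)=\int_p^q\frac{y-p}{y(1-y)}dy$ gives $n_k\,\mathrm{kl}(\mu^k_a,\theta_a)\le(1-\xi)\ln T$. Form $\mu''$ by moving coordinate $a$ slightly above $\theta_a$. Its optimum is unique and contains $a$, so Markov's inequality gives $\mathbb P_{\mu''}(S_k)=O(\ln T/T)$.

By the strong law, with $\mathbb P_{\mu^k}$-probability tending to one, the log-likelihood ratio of the first $n$ samples of $a$ is at most $(1-\xi/2)\ln T$ for all $n\le n_k$. Therefore

$$\mathbb P_{\mu^k}(S_k)\le T^{1-\xi/2}\,\mathbb P_{\mu''}(S_k)+o(1)\to0 .$$

In particular $\mathbb P_\mu(S_0)\to0$, and (1) gives $\mathbb P_\mu(S_k)\le\delta_k+o(1)$. We also have $\mathbb E\,T_a\ge n_0\mathbb P_\mu(S_0^c)+(n_k-n_0)\mathbb P_\mu(S_k^c)$. Using (M3) and letting $\xi\to0$,

$$\liminf_T\frac{\mathcal R_T}{\ln T}\ge\nu\,\big[1+(1-\delta_k)(e^{2k\rho}-1)\big]\,H(\mu).$$

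Since $\nu$ can be arbitrarily close to one, $\Lambda$ is at least the bracket. For $k=\lfloor m\rfloor\ge m/2$, the bracket is at least $(1+e^{\kappa})/2\ge e^{\kappa/2}$.

In part 2, take $k=\lfloor(1-\alpha)m\rfloor$. Then $\delta_k\to0$ and $k\rho\to(1-\alpha)\kappa$, and we let $\alpha\to0$. Part 3 follows from part 1, because $\kappa\to\infty$ as $\delta\to0$. ∎

## 4 LINK-PRIVATE MBO IN LDP

The matching in Lemma 2 compares private values of different links, so it needs a trusted agent. In the local model we instead run optimistic matroid maximization (OMM) [13] on coarse public estimates. A link refines its estimate only when the board certifies that its gap is at most a constant times its current resolution. As in accuracy-first privacy [16], the finest release dominates the privacy loss.

As in [13, 21], each link starts with one sample. Let $n_a\le t$ be its number of samples before round $t$, and let $\hat\mu_a$ be their private mean. The board holds a center $p_a$ and a resolution $w_a$. The following quantities are public and are always evaluated at their current values:

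$$f(t)=\ln t+\bar m\ln\frac1\delta,\qquad b_a=\sqrt{\frac{128f(t)}{n_a}},\qquad r_a=\max\{w_a,b_a\},$$

$$L=p-r,\qquad U=p+r .$$

> **Algorithm 2: OMM with Certified Refinement**
>
> Initialize $p_a=1/2$ and $w_a=1$ for all $a$. In each round $t$:
>
> 1. **Repair.** Each link with $|p_a-\hat\mu_a|>3r_a/4$ posts $p_a\leftarrow\hat\mu_a$.
> 2. **Refine.** While some link satisfies $w_a\ge2b_a$ and
> $$\max\{U_a-\theta_a(L),\ \theta_a(U)-L_a\}\le24w_a,$$
> the first such link halves $w_a$ and then posts $p_a\leftarrow\hat\mu_a+w_aZ/2$.
> 3. **Play** a basis of maximum weight for $p+3r$, breaking ties in a fixed order.

The loop terminates because $w_a\ge b_a$ after every halving. Let $\mathcal E_t$ be the event that, for all $a$ and all $n\le t$, the mean of the first $n$ samples of $a$ is within $\sqrt{2f(t)/n}$ of $\mu_a$. Hoeffding's inequality gives

$$\mathbb P(\mathcal E_t^c)\le2Nt\,e^{-4f(t)}\le\delta^3t^{-3}.\tag{2}$$

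On $\mathcal E_t$ we have $|\hat\mu_a-\mu_a|\le b_a/8$. Hence $L\le\mu\le U$ from the end of step 1 onward, whatever happened in earlier rounds.

The usual analysis of OMM fails here, because a suboptimal link can be played without being allowed to refine. The next lemma charges such plays to other links.

**Lemma 5.** *Let $A=A(t)$, and define*

$$X_t=\{c\in A\cap A^\star:n_c\le t/8\},\qquad Y_t=\{a\in A\setminus A^\star:\Delta_a\le8b_a\}.$$

*On $\mathcal E_t$,*

$$\mu(A^\star)-\mu(A)\le8\,b(Y_t)+b(X_t)-\tfrac32\,b(A^\star\setminus A).$$

*Proof.* The index $I=p+3r$ lies between $\mu+2r$ and $\mu+4r$. Since $I(A)\ge I(A^\star)$,

$$\mu(A^\star)-\mu(A)\le4r(A\setminus A^\star)-2r(A^\star\setminus A).\tag{3}$$

Each $a\in A$ has $I_a\ge\theta_a(I)\ge\theta_a(U)\ge\theta_a(\mu)$. Thus $\theta_a(U)-L_a\le4r_a$, and also $\Delta_a\le4r_a$ if $a\notin A^\star$.

Call $a\in A$ *stalled* if $w_a\ge2b_a$. A stalled link has $r_a=w_a$ and failed the refinement test, so

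$$L_a-22r_a>\theta_a(L).\tag{4}$$

Every other played link has $r_a\le2b_a$, and lies in $Y_t$ if it is outside $A^\star$.

Let $F$ be the set of stalled links outside $A^\star$. Let $y$ equal $L-22r$ on $F$ and $L$ elsewhere. Let $B'$ maximize $y$ among the bases contained in $A^\star\cup F$. Every stalled link lies in $B'$: otherwise, by (4), its fundamental circuit would contain a lighter link.

So $W=A^\star\setminus B'$ contains no stalled link, and $|W|=|F|$. Optimality of $B'$ and of $A^\star$ gives

$$\mu(F)-22r(F)\ge y(F)\ge y(W)\ge\mu(W)-2r(W)\ge\mu(F)-2r(W).$$

Hence $11r(F)\le r(W)$.

If $c\in W\cap A$ and $n_c>t/8$, then $r_c\le2b_c\le2\sqrt8\,b_a\le3r_a$ for every $a\in F$. Such links contribute at most $3r(F)$ to $r(W)$. The remaining links of $W$ lie in $X_t$ or in $A^\star\setminus A$. Therefore

$$8r(F)\le2b(X_t)+r(A^\star\setminus A).$$

Substitute this into (3) and use $r\ge b$. ∎

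**Theorem 2.** *If $\kappa\le1/2000$, Algorithm 2 is $(\epsilon,\delta,\rho)$-link-private in the local model. For every $\kappa$ and $T$, its regret satisfies the following, with universal constants.*

1. ***Gap-dependent bound:*** *$\mathcal R_T=O\big(\sum_{a\notin A^\star}f(T)/\Delta_a\big)$ if the optimum is unique.*
2. ***Gap-free bound:*** *$\mathcal R_T=O\big(\sqrt{(N-K)KT\,f(T)}\big)$ on every instance.*

*Proof. Privacy.* Suppose all events $\mathcal E_t$ hold. A refinement leaves $|p_a-\mu_a|\le5w_a/8$, so $|p_a-\hat\mu_a|\le3r_a/4$ until the next refinement. The initial center satisfies the latter bound too. Thus no repair occurs. Moreover, the maximum in step 2 is at least $\Delta_a$, so every post of link $a$ has new resolution at least $\Delta_a/48$.

Let $\mu\ne\mu'$ be neighbors at $x$. Let $\Delta$ be the smaller of the two gaps of $x$, and put $\phi=|\mu_x-\mu'_x|\le\lambda\Delta$. Consider a modified protocol in which $x$ never repairs and posts the value $0$ at resolutions below $\Delta/48$. By (2), under either instance it differs from the real protocol with probability at most $1.21\delta^3$.

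Couple the two modified runs so that the other links have the same samples and coins. Generate the samples of $x$ from common uniform variables, and let $S_n$ count the disagreements among the first $n$. Then $e^{S_n-2\phi n}$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta^3$,

$$S_n\le2\phi n+3\ln(1/\delta)\quad\text{for all }n.$$

Fix such samples and the coins of the other links. The transcript is now a function of the finitely many noisy posts of $x$. The time of each post is determined by the earlier ones.

A post at resolution $w$ uses $n\ge128\bar m\ln(1/\delta)/w^2$ samples. By Lemma 1, its cost is at most

$$\bar m\cdot\frac2w\cdot\frac{S_n}{n}\le\frac{4\bar m\phi}{w}+\frac{3w}{64}.$$

Summing over dyadic $w\in[\Delta/48,1/2]$ gives at most $384\bar m\lambda+3/64$. This is below $1/2$, because $\bar m\lambda\le e^{2\kappa}-1\le e^{0.001}-1$. The additive term for the real protocol is therefore at most $\delta/2+\delta^3+1.21(1+e)\delta^3\le\delta$, using $\delta\le1/4$.

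*Regret.* Outside $\mathcal E_t$, the inequality of Lemma 5 holds after adding $18K\sqrt{f(t)}$ to its right side. By (2), these additions have expected total $O(\sqrt{f(T)})$.

We next show that the negative terms in Lemma 5 pay for the terms $b(X_t)$. Fix $c\in A^\star$ and a block of rounds $(2^k,2^{k+1}]$ containing some $t\le T$ with $c\in X_t$. Necessarily $k\ge2$. Up to and including the last such round, $c$ is played at most $2^{k-2}$ times.

So the block has at most $2^{k-2}$ such rounds $t$, while $c$ is unplayed in at least $2^{k-2}$ rounds $t'\in(2^{k-1},2^k]$. For any such pair, $f(t)\le f(t')+\ln4\le2f(t')$, so $b_c(t)\le\sqrt2\,b_c(t')$. Summing over blocks and links gives

$$\sum_{t\le T}b(X_t)\le\sqrt2\sum_{t\le T}b(A^\star\setminus A(t)).$$

It remains to bound $\sum_tb(Y_t)$. Let $T_a$ count the plays of $a\notin A^\star$. Over the rounds with $a\in Y_t$, the counts $n_a$ are distinct and at most $\min\{T_a,\ 8192f(T)/\Delta_a^2\}$. So $a$ contributes

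$$O\big(\min\{\sqrt{T_af(T)},\ f(T)/\Delta_a\}\big).$$

The second expression gives part 1. The first gives part 2 by Cauchy–Schwarz, since $\sum_aT_a\le KT$. ∎

The restriction on $\kappa$ is necessary up to its constant. The reason is a rectangle obstruction of the kind that prevents perfectly private two-party comparison [12].

**Theorem 3.** *Let $\kappa>2\ln2$. For every matroid, no link-private local protocol has regret $o(T)$ on all instances with a unique optimum.*

*Proof.* Suppose such a protocol exists. Take $k=\lceil m\rceil-1\in[m/2,m)$. Then $\delta_k<1/2$ and $e^{-k\rho}<1/2$. Fix a basis $B$ and an exchange $ac$. Give mean $1$ to the links of $B-c$, and mean $0$ to the links outside $B+a$. Put

$$y_0=\tfrac14,\qquad x_0=\tfrac14+\tfrac12e^{-k\rho},\qquad y_1=\tfrac34-\tfrac12e^{-k\rho},\qquad x_1=\tfrac34,$$

so that $y_0<x_0<y_1<x_1$. Let $P_{ij}$ be the law of the first $T$ rounds of the transcript when $(\mu_c,\mu_a)=(x_i,y_j)$.

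Instance $10$ has unique optimum $B$, and instance $01$ has unique optimum $B-c+a$. Sublinear regret lets an observer distinguish them with vanishing error. So their densities satisfy $\int\sqrt{p_{10}p_{01}}\to0$.

Given the board, the law of a link's next message depends on the instance only through that link's mean. Hence the densities factor as $p_{ij}=\varphi_i\psi_j$, and $p_{00}p_{11}=p_{10}p_{01}$. This is the cut-and-paste identity of [2]. It gives $\int\min\{p_{00},p_{11}\}\to0$. So there are events $S_T$ with $P_{00}(S_T)\to0$ and $P_{11}(S_T^c)\to0$.

Instance $10$ is $k$ neighbor steps from each of the instances $00$ and $11$. By (1),

$$1=P_{10}(S_T)+P_{10}(S_T^c)\le2\delta_k+o(1),$$

which is a contradiction. ∎

## 5 WHAT ROUND-LEVEL PRIVACY REVEALS

DP-OMM and LDP-OMM [21] play a basis of maximum weight for the indices $\tilde w_a+b(t,n_a)$. Here $\tilde w_a$ is a private estimate, and $b$ is a public bonus. An observer of the played bases knows every count $n_a$.

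**Proposition 1.** *Run either algorithm, with any privacy budget, on an instance with a unique optimum. Almost surely, $\liminf_t b(t,n_a)=\Delta_a$ for every $a\notin A^\star$. Hence neither algorithm is link-private for any $\rho>0$ and $\delta<1$.*

*Proof.* Almost surely $\tilde w_a\to\mu_a$ as $n_a\to\infty$. For LDP-OMM this is the strong law. For DP-OMM, the added noise after $n$ samples is a sum of $O(\log n)$ Laplace variables of scale $O(\log n)$, which is $o(n)$ by Borel–Cantelli.

Both bonuses are nonnegative and increase to infinity in $t$ for fixed $n$. In both algorithms, $n\,b(t,n)$ is nondecreasing in $n$, and $\sup_{n\ge\sqrt t}b(t,n)\to0$.

Call round $t$ *calm* if every played link has $n_a\ge\sqrt t$. All but at most $N\sqrt T$ of the first $T$ rounds are calm. In calm rounds, the played indices are $\mu_a+o(1)$. A link played finitely often would have an index tending to infinity, contradicting (M2). So all estimates converge, and all late calm rounds play $A^\star$. In these rounds, (M2) gives $b(t,n_a)\le\Delta_a+o(1)$.

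Conversely, whenever $a$ is played, its index is at least $\theta_a(\mu)-o(1)$. Thus $b(t,n_a)\ge\Delta_a-o(1)$ in that round. Until the next play, the bonus stays at least $n_a/(n_a+1)$ times this value. This proves the limit. Distinct neighbors at $a$ therefore have mutually singular transcript laws. ∎

If weights are one minus distance, then $\Delta_a$ is the length of link $a$ minus that of the longest tree link on its cycle. The observer thus learns every link length to within the length of the longest tree link.

## 6 CONCLUSION

For independent links, $\epsilon\le1$ and $0<\delta\le\epsilon/(2N)$, the parameter $\kappa$ governs the cost of hiding link weights on every matroid. A trusted agent pays a factor $e^{\Theta(\kappa)}$ in asymptotic regret. The factor tends to $e^{2\kappa}$ for fixed $\kappa$ when $\delta/\epsilon$ is negligible in $N$. An untrusted agent pays a constant factor for small $\kappa$ and cannot guarantee sublinear regret for large $\kappa$.

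Three questions remain open. Algorithm 1 has no gap-free guarantee, since its survey must resolve the smallest gap. The local threshold is located only between $1/2000$ and $2\ln2$. Finally, our guarantee is distributional and concerns one link at a time, so the optimal price of protecting all links at a node jointly is unknown.
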